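\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Ex}{\mathsf{Ex}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\gh}{\widehat{g}}
\newcommand{\ph}{\widehat{p}}
\allowdisplaybreaks

\begin{document}

\title{Sharp Trade-offs Between Training Loss, Training Stages and\\
Sampling Steps for Regression-Based Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
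Diffusion models are trained by least-squares regression, and their theory converts the excess regression loss into a bound on the sampling error. For general data in dimension $d$, this conversion needs an excess loss of order $1/d$ per coordinate, and a smaller one if few sampling steps are used. We determine how far the requirement can be relaxed when the noise, the regression labels and the sampler may all be redesigned, and when each regression may be built from the estimates trained before it. Consider arbitrary distributions on $\{0,1\}^d$, labels of norm at most one, $k$ regressions trained in sequence to excess loss $\eps^2$, and $T$ network evaluations per sample. We prove that the largest $\eps$ compatible with a fixed total variation accuracy is
\[
\min\Big\{\big(\sqrt{T}/d\big)^{1/(2k-1)},\ d^{-1/(2k)}\Big\},
\]
up to constant factors that do not depend on $d$, $k$ or $T$. In particular, no single regression improves on the accuracy trade-off recently established for Gaussian score matching. Two regressions and one evaluation tolerate polynomially more error than one regression and unlimited evaluations. Finally, $\Theta(\log d)$ regressions are necessary and sufficient for the tolerable loss to be independent of the dimension. Up to logarithms, the same law holds for bounded data in $\R^d$. The results concern what the training loss can guarantee; they do not bound the size of a network that attains it.
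\end{abstract}

\noindent\textbf{Keywords:} diffusion models, least-squares regression, estimation error, multi-stage training, non-asymptotic theory, minimax lower bounds

\tableofcontents

\section{Introduction}

Diffusion models \cite{SWMG15,HJA20,SSK21} reduce the generation of new data to a prediction problem. They work in two phases:
\begin{itemize}
\item[1)] a training phase, in which a data point is corrupted and a network is fitted by least squares to predict a label, usually the added noise;
\item[2)] a sampling phase, in which the network is evaluated $T$ times to turn a random seed into a sample.
\end{itemize}
Convergence theory usually treats the first phase as a black box. It assumes a bound on the excess loss of the network and asks how accurate the sample is \cite{CCL23,LWCC23,BDDD24,LY25,CCDR26}.

For Gaussian noise and score estimates, this question now has a nearly complete answer. Let $\eps^2$ denote the excess noise-prediction loss per coordinate. Up to logarithms, general data in dimension $d$ can be sampled precisely when $\eps^2\lesssim 1/d$ and $T\gtrsim\sqrt d+d^2\eps^2$ \cite{XP26,CCCLWZ26,WZ26}. The condition on $\eps$ is severe. With a million coordinates, it asks that the loss per coordinate be optimal to about six digits.

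Nothing forces us to estimate only the score, however. Li, Wei, Chen and Chi \cite{LWCC23} accelerated diffusion samplers by fitting two further least-squares estimates. One of them has a fixed label and an auxiliary random input. The other has a label that contains the score itself, and so it is naturally trained in a second stage. They asked how much more acceleration is possible with little information beyond the score. Their construction suggests a broader question:
\begin{quote}
\emph{Over all choices of noise, labels and sampler, how accurately must the regressions be solved, and how does the answer depend on the numbers of training stages and sampling steps?}
\end{quote}

\paragraph{This paper.} We answer this question up to constant factors. With $k$ training stages and $T$ evaluations, the critical value of $\eps$ is
\begin{equation}\label{eq:phi}
\varphi(d,k,T):=\min\Big\{\big(\sqrt T/d\big)^{1/(2k-1)},\ d^{-1/(2k)}\Big\}.
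\end{equation}
Table~\ref{tab:law} lists some values. The contributions are as follows.
\begin{itemize}
\item \emph{A lower bound for all regression objectives.} If $\eps$ exceeds a constant multiple of $\varphi$, every procedure fails on some distribution (Theorem~\ref{thm:lower}). The corruption, the label dimension and the computation between stages are unrestricted.
\item \emph{A matching procedure.} If $\eps$ is below a constant multiple of $\varphi$, an explicit procedure samples every distribution (Theorem~\ref{thm:upper}). All of its regressions except the last have scalar labels.
\item \emph{Dimension-free tolerance to error.} With $O(\log d)$ stages, a small constant excess loss and one evaluation per sample suffice. This number of stages is optimal (Corollary~\ref{cor:free}).
\end{itemize}
The proofs identify where the dimension enters. The log-likelihood of a data point can take about $d$ different integer values. One regression with excess loss $\eps^2$ narrows this range by a factor of about $\eps^2$, and no regression does better. If a range of $\Lambda$ values remains before the last stage, sampling requires $\Lambda\eps^2\lesssim1$ and $\Lambda^2\eps^2\lesssim T$. Substituting $\Lambda\approx d\eps^{2(k-1)}$ gives \eqref{eq:phi}.

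\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
 & $k=1$ & $k=2$ & $k=3$ & $k\gtrsim\log d$\\
\midrule
one evaluation & $d^{-2}$ & $d^{-2/3}$ & $d^{-2/5}$ & $1$\\
at least $d^{1/k}$ evaluations & $d^{-1}$ & $d^{-1/2}$ & $d^{-1/3}$ & $1$\\
\bottomrule
\end{tabular}
\caption{The order of the largest tolerable excess loss $\eps^2$.}
\label{tab:law}
\end{table}

\paragraph{Notation.} We write $f\lesssim g$ or $f=O(g)$ if $f\le Cg$ for a universal constant $C$. Logarithms are natural unless a base is shown, $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. The total variation distance is $\TV$. The circle $\TT=\R/\mathbb Z$ is identified with $[0,1)$. The total mass of a finite measure $m$ is $|m|$.

\section{Preliminaries}

The data $X_0$ have an unknown distribution $p$. We work on $\{0,1\}^d$, where the bounds have no logarithmic slack, and return to $\R^d$ in Section~\ref{sec:cont}.

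\subsection{Regression tasks}

\begin{definition}[Task]
A \emph{task} is a Markov kernel that maps $X_0$ to an input $Y$ in a standard Borel space and a label $F$ in the unit ball of a Euclidean space. Its \emph{regression function} is $g^\star(y)=\E[F\mid Y=y]$, computed with $X_0\sim p$. The \emph{excess loss} of a measurable function $\gh$ is
\[
\E\|F-\gh(Y)\|^2-\E\|F-g^\star(Y)\|^2=\E\|\gh(Y)-g^\star(Y)\|^2 .
\]
\end{definition}

The bound on the label fixes the scale of the loss. When the raw label has many coordinates of unit size, the excess loss is the error per coordinate.

\paragraph{Examples.} In denoising score matching, $Y=(t,\sqrt{\overline\alpha_t}X_0+\sqrt{1-\overline\alpha_t}\,W)$, where $t$ is a random time and $W\sim\mathcal N(0,I_d)$. The label is $W/(2\sqrt d)$, projected onto the unit ball. The projection changes $g^\star$ by at most $O(e^{-cd})$ in $L^2$, for a universal $c>0$. Masked and uniform discrete diffusions, flow matching with independent coupling, and next-token prediction are also tasks when their error is measured in square loss. A bounded number of tasks can be merged, at the cost of a constant factor, by placing a random task index in $Y$. For instance, the label $WW^\top/(4d)$ supplies the estimate $v_t$ of \cite{LWCC23}.

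\subsection{Staged training and sampling}

\begin{definition}[Procedure]
A \emph{$(k,T)$-procedure} has two phases.
\begin{itemize}
\item \emph{Training.} For $i=1,\dots,k$, it selects a task and receives an estimate $\gh_i$ of its regression function. The selection may depend in any measurable way on $\gh_1,\dots,\gh_{i-1}$ and on internal randomness.
\item \emph{Sampling.} Using fresh randomness, it evaluates $\gh_k$ at no more than $T$ adaptively chosen inputs and outputs a point. It may use $\gh_1,\dots,\gh_{k-1}$ without limit.
\end{itemize}
The procedure has no other access to $p$. Let $\ph$ be the law of the output given the training phase. The \emph{error} is $\E\,\TV(p,\ph)$, where the expectation is over the training randomness.
\end{definition}

Fitting the estimate $w_t$ of \cite{LWCC23} with a learned score in its label is an instance of a second stage. So is one round of distillation \cite{SH22} or reflow \cite{LGL23}. Free use of the earlier estimates only strengthens our lower bound, since the sampler constructed below does not use them.

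\section{Algorithms and main results}

\subsection{Assumptions}

The distribution $p$ is arbitrary. We make one assumption on the estimates.

\begin{assumption}\label{as:loss}
For each $i\le k$, the estimate $\gh_i$ has excess loss at most $\eps^2$ on the $i$-th task.
\end{assumption}

Subject to this bound, $\gh_i$ may be chosen adversarially, with knowledge of $p$ and of everything that has happened so far. It need not be continuous, and no Jacobian error is assumed to be small.

\subsection{A staged procedure}\label{sec:proc}

Fix $\delta\in(0,1/10]$ and put $n=d+\lceil\log_2(1/\delta)\rceil$. For $p(x)>0$, define the \emph{level} of $x$ by
\[
j^\star(x):=\min\{j\ge1:\ 2^jp(x)>1\}.
\]
The first $k-1$ stages produce, for each $x$, a short list $\cL(x)\subseteq[n]$ that usually contains $j^\star(x)$. The last stage uses these lists to train the sampler.

Both parts use the same corruption. A pair $(a,c)\in\TT^d\times\TT^n$ defines the hash function
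\[
h(x,j):=\langle a,x\rangle+c_j \pmod 1 .
\]
To \emph{plant} $(x,j)$ at $\tau\in\TT$ means to replace $c_j$ by $\tau-\langle a,x\rangle$, so that $h(x,j)=\tau$. When $c$ has a single coordinate we omit $j$.

\subsubsection{The localization stages}

Set $\alpha=520\eps^2/\delta$ and $w_1(j\mid x)=1/n$ for $j\in[n]$. For $i=1,\dots,k-1$, put
\[
\kappa_i(j\mid x)=\min\{w_i(j\mid x),\eps^2\},\qquad t_i(x,j)=2^{-j}\kappa_i(j\mid x),
\]
and carry out the following steps.
\begin{enumerate}
\item \emph{Task.} Given $X_0=x$, draw $(a,c)$ uniformly. Select at most one index, choosing $j$ with probability $\kappa_i(j\mid x)/2$. If $j$ is selected, plant $(x,j)$ at a uniform point of $[0,t_i(x,j))$ and set $F=1$. If no index is selected, set $F=0$. The input is $Y=(a,c)$.
\item \emph{Tests.} After $\gh_i$ has been returned, draw and store one uniform pair $(a,c)$ and one uniform $U\in[0,1)$. Let $Y_i(x,j)$ be this pair with $(x,j)$ planted at $U\,t_i(x,j)$. Define
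\[
b_i(j\mid x)=\ind\{\gh_i(Y_i(x,j))\ge13/16\}.
\]
This bit is a guess of whether $j\ge j^\star(x)$.
\item \emph{Update.} For $\ell\in[n]$, define
\begin{equation}\label{eq:update}
D_i(\ell\mid x)=\sum_{j=1}^n\kappa_i(j\mid x)\,\ind\big\{b_i(j\mid x)\ne\ind\{j\ge\ell\}\big\},
\qquad
w_{i+1}(\ell\mid x)=\frac{\kappa_i(\ell\mid x)\,e^{-D_i(\ell\mid x)/\alpha}}{3\alpha}.
\end{equation}
\end{enumerate}
Lemma~\ref{lem:test} shows that $\sum_jw_i(j\mid x)\le1$, so every task is well defined. The weights are computed on demand for each training example.

If $k=1$, let $\cL(x)=[n]$. Otherwise put $s=k-1$ and $\gamma=\log(1/(3\alpha))$, and let $\cL(x)$ consist of those $\ell$ that satisfy at least one of the conditions
\begin{align}
&w_k(\ell\mid x)\ge\min\{1/n,\eps^2\}\,e^{(\gamma-6)s},\label{eq:L1}\\
&w_i(\ell\mid x)\ge\eps^2e^{3\gamma/4}\quad\text{for more than $s/\gamma$ of the indices } i\in\{2,\dots,k\}.\label{eq:L2}
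\end{align}
Let $\Lambda$ be the deterministic integer bound on $|\cL(x)|$ given by Lemma~\ref{lem:list}.

\subsubsection{The sampling stage}\label{sec:last}

Set
\[
T_0=\min\{T,\Lambda\},\quad K=\lceil\delta^{-3}\rceil,\quad u=2\log K,\quad\theta=KT_0/u,\quad L=\Lambda\log(2K),
\]
and define the window
\[
\cW(x)=\bigcup_{j\in\cL(x)}\Big[\frac{2^{-j}}{\theta K},\ \frac{2^{1-j}}{\theta}\Big]\subset(0,1).
\]
It satisfies $\int_{\cW(x)}\mathrm d\tau/\tau\le L$. Let $\psi(x)$ be the unit-norm codeword and $\mathsf{Dec}$ the decoder from Lemma~\ref{lem:code}.

A \emph{seed} consists of $K$ independent uniform blocks $(a_r,c_r,z_r)\in\TT^d\times\TT\times\{0,1\}^d$. Block $r$ defines a hash function $h_r$ and signs $s_r(x)=(-1)^{\langle z_r,x\rangle}$. A label has a scalar coordinate $F_0$ and $K$ vector blocks $F_1,\dots,F_K$, which are zero unless specified.

\paragraph{Task.} Given $X_0=x$, draw a seed and toss a fair coin.
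\begin{itemize}
\item On heads, keep the seed and set $F_0=1$.
\item On tails, draw $r$ uniformly from $[K]$ and draw $\tau$ from the sub-probability density $\ind\{\tau\in\cW(x)\}/(L\tau)$. Plant $x$ at $\tau$ in block $r$ and set $F_r=s_r(x)\psi(x)$. With the probability missing from this density, keep the seed and set $F=0$.
\end{itemize}
The input $Y$ is the resulting seed. It contains neither $r$ nor $\tau$.

\paragraph{Sampler.} Draw $T_0$ independent seeds, without planting, and evaluate $\gh_k$ once at each. Write the output at a seed as $(\gh_{k,0},\dots,\gh_{k,K})$. If $\gh_{k,0}>0$, put $\widehat G_r=KL\,\gh_{k,r}/\gh_{k,0}$; otherwise put $\widehat G_r=0$. Each of the $KT_0$ blocks receives an independent threshold $\Theta$, uniform on $[\theta,2\theta]$, and is accepted if $\|\widehat G_r\|\ge\Theta$. Return $\mathsf{Dec}(\widehat G_r)$ for the first accepted block, or the zero string if there is none.

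\begin{theorem}\label{thm:upper}
There is a universal constant $c_\star>0$ with the following property. Let $d,k,T\ge1$, let $\delta\in(0,1/10]$, and suppose that
\[
\eps\le c_\star\,\delta^4\,\varphi(d,k,T).
\]
Then there is a $(k,T)$-procedure whose error is at most $\delta$ for every distribution $p$ on $\{0,1\}^d$ and all estimates satisfying Assumption~\ref{as:loss}.
\end{theorem}

The procedure is the one above, run with a constant fraction of $\delta$ and with the largest $\eps$ that the theorem allows. The proof is in Section~\ref{sec:pf-upper}.

\paragraph{Cost.} All inputs and labels have dimension $O(d\delta^{-3})$. Preparing one training example at stage $i$ takes $n(i-1)$ evaluations of earlier estimates and polynomially many operations on real numbers. The evaluations made by the sampler are non-adaptive. We have not optimized the powers of $\delta$.

\subsection{A matching lower bound}

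\begin{theorem}\label{thm:lower}
There is a universal constant $C_\star$ with the following property. Let $d,k\ge1$, let $1\le T\le\infty$, and suppose that
\[
C_\star\,\varphi(d,k,T)\le\eps\le1 .
\]
Then for every $(k,T)$-procedure there are a distribution $p$ on $\{0,1\}^d$ and estimates satisfying Assumption~\ref{as:loss} for which the error is at least $1/8$.
\end{theorem}

The proof is in Section~\ref{sec:pf-lower}. Since the constants in the two theorems do not depend on $k$, we may let $k$ grow with $d$.

\begin{corollary}\label{cor:free}
Let $d\ge2$ and $\delta\in(0,1/10]$. If $\eps\le c_\star\delta^4/e$, then $\lceil\log d\rceil$ stages and one evaluation per sample achieve error at most $\delta$ for every $p$. Conversely, for any $\eps\in(0,1]$, a procedure with worst-case error at most $1/10$ needs
\[
k\ge\frac{\log d}{2\log(C_\star/\eps)}
\]
stages, however many evaluations it makes.
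\end{corollary}

Indeed, $d^{-1/k}\le\varphi(d,k,T)\le d^{-1/(2k)}$ for all $T\ge1$.

\paragraph{Stages versus steps.} Evaluations stop helping at $T=d^{1/k}$, where the two terms of \eqref{eq:phi} meet. One more stage is worth more than any number of evaluations, because
\[
\varphi(d,k+1,1)=d^{-1/(2k+1)}\ \ge\ d^{-1/(2k)}=\varphi(d,k,\infty),
\]
with a polynomial gap for each fixed $k$. A one-evaluation sampler can therefore succeed at a loss for which no $k$-stage teacher is guaranteed to work.

\paragraph{Comparisons to previous works.} The closest results are those of Chen et al.\ \cite{CCCLWZ26} and Wang and Zhang \cite{WZ26}, which build on Xun and Price \cite{XP26}. They consider Gaussian-smoothed targets and Gaussian score estimates. The first paper bounds the error at every noise level, and the second bounds a weighted average. In our normalization, at fixed accuracy and up to logarithms, both find the query complexity $\sqrt d+d^2\eps^2$ for $\eps\lesssim d^{-1/2}$. For $T\ge\sqrt d$ this is the curve $\eps\approx\varphi(d,1,T)$.

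Our results go beyond this in three ways. First, no other noise or fixed label improves that curve, including the higher posterior moments behind the samplers of \cite{LWCC23}. Second, a different task continues the curve down to $T=1$, so the term $\sqrt d$ is not intrinsic to regression. Third, sequential training changes the exponent, and we determine it for every $k$. We are not aware of an earlier result of this kind for $k\ge2$.

\subsection{Continuous data}\label{sec:cont}

As in \cite{LWCC23}, let $X_0\in\R^d$ satisfy $\|X_0\|\le R$, and take as the target the law $q_1$ of $\sqrt{1-\beta}\,X_0+\sqrt\beta\,W$, where $\beta\in(0,1)$. Tasks and procedures are defined as before, with the error measured against $q_1$.

\begin{corollary}\label{cor:cont}
Let $\delta\in(0,1/10]$ and $D=d\,\big\lceil\log_2\big(3+2R\sqrt{d/\beta}/\delta\big)\big\rceil$. If $\eps\le c_\star\delta^4\varphi(D,k,T)$, then some $(k,T)$-procedure has error at most $2\delta$ for all such data. Conversely, suppose that $R\ge\sqrt d$, that $\beta\le1/(16\log(100d))$ and that $C_\star\varphi(d,k,T)\le\eps\le1$. Then every $(k,T)$-procedure has worst-case error greater than $1/10$.
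\end{corollary}

\section{Other related works}

\paragraph{Lower bounds for diffusion sampling.} Random codebooks were used as hard instances in \cite{XP26}, and later for discrete diffusions \cite{CW26} and parallel samplers \cite{KW26}. Limits that persist with unboundedly many score queries appear in \cite{GMRR26,CCCLWZ26}. The last stage of our lower bound adapts an idea of \cite{WZ26,CCCLWZ26}: spread the mass over codebooks of all sizes, and hide each codeword whose likelihood ratio is below a cutoff. We apply it to arbitrary tasks and nest it inside a hierarchy that withstands adaptive training.

\paragraph{Training in stages.} Distillation, reflow and consistency models \cite{SH22,LGL23,SDCS23} use learned networks to define new labels. Our model covers such methods when they consist of a fixed number of regressions against frozen targets. Density boosting \cite{TTV09,GE18} repeatedly trains a classifier against the current model, and its standard analysis uses a number of rounds proportional to $d$. Our localization tasks, and the coordinate $F_0$, are forms of noise-contrastive estimation \cite{GH10}. The difficulty of estimating a density ratio that spans many scales is discussed in \cite{RXG20}.

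\paragraph{Hashing and search with errors.} Hashing has long been used to count, to sample and to estimate probabilities \cite{S83,JVV86,IL90}. Our sampler selects the largest value of $p(x)/h(x)$ from a randomly signed sketch. This is the mechanism of precision sampling \cite{AKO11,JST11}, which builds on \cite{CCF02} and is closely related to the Poisson functional representation \cite{LE18}. Here the sketch is obtained as a regression function. The update \eqref{eq:update} is a capped variant of probabilistic bisection \cite{H63}, used against adversarial answers in the spirit of \cite{RMKWS80}.

\section{Analysis}

\subsection{Preliminary facts}

The two lemmas in this subsection are proved in Appendix~\ref{app:prelim}.

\paragraph{Properties of the hash functions and codewords.}

\begin{lemma}\label{lem:hash}
If $(a,c)$ is uniform, the values $h(x,j)$ are uniform and three-wise independent. Suppose that $(x,j)$ is then planted at an independent $\tau$ with density $\varpi$. The resulting law has density $\varpi(h(x,j))$ with respect to the uniform law. Given $\tau$, the other hash values are uniform and pairwise independent.
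\end{lemma}

\begin{lemma}\label{lem:code}
There are a universal constant $c_0\in(0,1/10]$, unit vectors $\psi(x)\in\R^{O(d)}$ and a map $\mathsf{Dec}$ with the following properties. Both $\psi$ and $\mathsf{Dec}$ are computable in polynomial time, and $\mathsf{Dec}$ is invariant under positive scaling. Moreover, $\mathsf{Dec}(V)=x$ whenever $\|V-vs\psi(x)\|\le4c_0v$ for some $v>0$ and $s\in\{\pm1\}$.
\end{lemma}

\paragraph{Properties of the excess loss.} Fix a task. For a function $g$ with values in the unit ball, put $\ell_x(g)=\E[\|F-g(Y)\|^2\mid X_0=x]\in[0,4]$. For a finite measure $m$ on $\{0,1\}^d$, define
\[
B(m)=\inf_g\sum_xm(x)\ell_x(g),\qquad\Ex(m,g)=\sum_xm(x)\ell_x(g)-B(m).
\]
The infimum is attained at the regression function $g_m$ of the distribution $m/|m|$. The excess loss of $g$ under this distribution is $\Ex(m,g)/|m|$. As an infimum of linear functions with coefficients in $[0,4]$, the function $B$ is $4$-Lipschitz in the $\ell_1$ norm.

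Let $\mu$ be a finite measure with full support, and let $\nu_\mu=\sum_x\mu(x)\,\mathsf{law}(Y\mid X_0=x)$. Let $\mu_y$ be the posterior of $X_0$ given $Y=y$ under the prior $\mu/|\mu|$, and put $f_x=f_x(y)=\E[F\mid X_0=x,Y=y]$. We fix versions such that $\mu_y$ is a probability vector and $\|f_x\|\le1$ for every $y$. With the weights $W_x=\mu_y(x)m(x)/\mu(x)$, Bayes' rule gives
\begin{equation}\label{eq:local}
\Ex(m,g)=\int\cE(W;g(y))\,\nu_\mu(\mathrm dy),
\qquad
\cE(W;\zeta):=\frac{\big\|\sum_xW_x(f_x-\zeta)\big\|^2}{\sum_xW_x},
\end{equation}
where $0/0=0$. Equivalently, $\cE(W;\zeta)=\sum_xW_x\|f_x-\zeta\|^2-\min_{\zeta'}\sum_xW_x\|f_x-\zeta'\|^2$. This form shows that for nonnegative weights and $\|\zeta\|\le1$,
\begin{equation}\label{eq:contam}
\cE(W+\widetilde W;\zeta)\le\cE(W;\zeta)+4\sum_x\widetilde W_x .
\end{equation}

\subsection{Analysis for the staged procedure (Theorem~\ref{thm:upper})}\label{sec:pf-upper}

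\paragraph{Preparation.} Write $\varphi=\varphi(d,k,T)\le1$. Assumption~\ref{as:loss} becomes weaker as $\eps$ grows, so we may take $\eps=c\delta^4\varphi$ for a small universal constant $c$. We will show that the error is $O(\delta)$. Replacing $\delta$ by a constant fraction of itself then proves the theorem. We choose $c$ so that
\begin{equation}\label{eq:small}
3e^6\alpha\le\varphi^2\le1 .
\end{equation}
The three lemmas below are proved in Appendix~\ref{app:upper}.

\paragraph{Step 1: testing the level.} In each localization stage, the true level disagrees with only a small weighted fraction of the tests.

\begin{lemma}\label{lem:test}
For all $i\le k$ and all $x$, we have $\sum_\ell w_i(\ell\mid x)\le1$. For all $i<k$,
\[
\E\sum_{x:\,j^\star(x)\le n}p(x)\,D_i(j^\star(x)\mid x)\le520\,\eps^2 .
\]
\end{lemma}

\paragraph{Step 2: combining the stages.} A union bound over the stages would lose a factor of $k$. The update \eqref{eq:update} avoids this, because later stages can repair earlier mistakes.

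\begin{lemma}\label{lem:list}
Under \eqref{eq:small}, there is an integer $\Lambda\ge1$, depending only on $d,k,\eps,\delta$, such that $|\cL(x)|\le\Lambda$ for all $x$ and
\[
\Lambda\lesssim n(3e^6\alpha)^{k-1}+\delta^{-3/4}\eps^{-1/2}\log(1/\eps).
\]
The missed mass $b:=p\{x:j^\star(x)\notin\cL(x)\}$ satisfies $\E b\le2\delta$.
\end{lemma}

\paragraph{Step 3: sampling from the lists.}

\begin{lemma}\label{lem:sample}
Fix any lists of size at most $\Lambda$ with missed mass $b$. If $\gh_k$ has excess loss at most $\eps^2$ on the task of Section~\ref{sec:last}, then
\[
\TV(p,\ph)\lesssim b+\frac{\log^2K}{\sqrt K}+\frac{\Lambda\eps}{\sqrt{T_0}}\log^3K .
\]
\end{lemma}

\paragraph{Step 4: putting the bounds together.} By Lemma~\ref{lem:list} and \eqref{eq:small}, we have $\Lambda\lesssim\Lambda_1+\Lambda_2$, where $\Lambda_1=n\varphi^{2k-2}$ and $\Lambda_2=\delta^{-3/4}\eps^{-1/2}\log(1/\eps)\ge1$. Since $T_0=\min\{T,\Lambda\}$,
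\[
\frac{\Lambda\eps}{\sqrt{T_0}}\le\frac{\Lambda\eps}{\sqrt T}+\sqrt\Lambda\,\eps
\lesssim\frac{\Lambda_1\eps}{\sqrt T}+\sqrt{\Lambda_1}\,\eps+\Lambda_2\eps .
\]
The definition \eqref{eq:phi} gives $d\varphi^{2k-1}\le\sqrt T$ and $d\varphi^{2k}\le1$. Also $n\lesssim d\log(1/\delta)$. The first two terms are therefore $O(\delta^4\log(1/\delta))$. The third is $O(\delta^{5/4}\log(1/\delta))$ because $\eps\le\delta^4$. With $K=\lceil\delta^{-3}\rceil$, Lemma~\ref{lem:sample} yields
\[
\E\,\TV(p,\ph)\lesssim\delta+\delta^{3/2}\log^2(1/\delta)+\delta^{5/4}\log^4(1/\delta)\lesssim\delta ,
\]
which proves Theorem~\ref{thm:upper}.

\subsection{Analysis for the lower bound (Theorem~\ref{thm:lower})}\label{sec:pf-lower}

\paragraph{Preparation.} Let $A$ be a large universal constant, let $C_\star=16A$, and put
\[
q=\lceil A/\eps^2\rceil,\qquad M=\big\lceil A\min\{\sqrt T/\eps,\ \eps^{-2}\}\big\rceil .
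\]
The hypothesis $\eps\ge C_\star\varphi$ gives
\begin{equation}\label{eq:fit}
Mq^{k-1}\le(2A)^k\min\{\sqrt T\eps^{-(2k-1)},\ \eps^{-2k}\}\le(2A/C_\star)^k\,d\le d/8 .
\end{equation}
Since $M\ge A/\eps$, it follows that $q\le2^M$ and that $d\ge\max\{A,k,1/\eps\}$. In particular, $d$ is as large as we wish. We fix the training randomness of the procedure. All bounds below are uniform in it.

\paragraph{Step 1: constructing a random distribution.} Put $R_{k-1}=2^M$ and $R_{i-1}=R_i^q$ for $1\le i<k$. By \eqref{eq:fit}, $R_0\le2^{d/4}$. For each $x$ we draw $k$ positive factors of mean one, with all draws independent.
\begin{itemize}
\item For $i<k$, the factor $\xi_{i,x}$ equals $R_i^j/z_i$ with probability $z_iR_i^{-j}/q$, for $j=0,\dots,q-1$. Here $z_i=q/\sum_{j<q}R_i^{-j}\ge1$. Each of the $q$ values contributes exactly $1/q$ to the mean.
\item The last factor is $\xi_{k,x}=(1+\eta_x\omega_x)/2$. Here $\omega_x$ is uniform on $\{0,2\}$, while $\eta_x$ equals $2^j/M$ with probability $2^{-j}$ for $j\in[M]$, and is zero otherwise.
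\end{itemize}
Define
\[
m_i(x)=2^{-d}\,\xi_{1,x}\cdots\xi_{i,x}\quad(0\le i\le k),\qquad p=m_k/|m_k| .
\]
We have $\xi_{k,x}\le R_{k-1}$ and $\xi_{i,x}\le R_i^{q-1}$ for $i<k$. By induction,
\begin{equation}\label{eq:tail}
\xi_{i+1,x}\cdots\xi_{k,x}\le R_i\qquad(0\le i<k).
\end{equation}
Hence $m_k(x)\le2^{-3d/4}$. Each $m_i$ is a conditional expectation of $m_k$, so
\begin{equation}\label{eq:atoms}
m_i(x)\le2^{-3d/4},\qquad\E|m_i|=1,\qquad\operatorname{Var}|m_i|\le2^{-d/2}.
\end{equation}

\paragraph{Step 2: answering the first $k-1$ tasks.} At stage $i<k$, we propose the answer $g_{m_i}$, computed for the $i$-th task. For now we study the run in which every proposal is delivered, whether or not it satisfies Assumption~\ref{as:loss}. In this run, the $i$-th task is determined by $\xi_1,\dots,\xi_{i-1}$. The next lemma says that revealing one more factor is enough to answer it. Its proof is in Appendix~\ref{app:lower}.

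\begin{lemma}\label{lem:early}
For each $i<k$, conditionally on $\xi_1,\dots,\xi_{i-1}$, the quantity $\Ex(m_k,g_{m_i})$ has mean at most $24|m_{i-1}|/q$ and standard deviation at most $12\cdot2^{-d/4}$.
\end{lemma}

By \eqref{eq:atoms} and Chebyshev's inequality, the following hold outside an event of probability $O(k\eps^{-4}2^{-d/2})=O(d^52^{-d/2})$. Every $|m_i|$ lies in $[1/2,2]$, and for every $i<k$,
\[
\frac{\Ex(m_k,g_{m_i})}{|m_k|}\le2\Big(\frac{48}{q}+\frac{\eps^2}{4}\Big)\le\eps^2 .
\]
For large $A$, the exceptional probability is at most $1/100$.

\paragraph{Step 3: answering the last task.} The last answer can be chosen so that the sampler learns almost nothing about $\omega$. This is also proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:final}
There is a proposal $\gh_k$ with $\E\,\Ex(m_k,\gh_k)\le20\eps^2/A$ for which the output law satisfies $\E\,\TV(\ph,\ph_0)\le1/16$. Here $\ph_0$ is a distribution determined by $\xi_1,\dots,\xi_{k-1}$ and $\eta$.
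\end{lemma}

For $A\ge4000$, Markov's inequality gives $\Ex(m_k,\gh_k)\le\eps^2/2$ with probability at least $99/100$. Together with Step 2, this shows that all $k$ proposals satisfy Assumption~\ref{as:loss} with probability at least $49/50$.

\paragraph{Step 4: putting the bounds together.} Given everything except $\omega_x$, the mass $m_k(x)$ takes two equally likely values that differ by $m_{k-1}(x)\eta_x$. Therefore
\[
\E\sum_x|m_k(x)-\ph_0(x)|\ge\frac12\,\E\sum_xm_{k-1}(x)\eta_x=\frac12 .
\]
By \eqref{eq:atoms}, $\E\sum_x|p(x)-m_k(x)|=\E\big|1-|m_k|\big|\le2^{-d/4}$. Thus $\E\,\TV(p,\ph)\ge1/4-1/16-2^{-d/4}$ in the run under study.

To enforce Assumption~\ref{as:loss} always, deliver the proposals until one of them would violate it, and deliver exact regression functions from then on. This changes the run with probability at most $1/50$. The expected distance is still at least
\[
\frac14-\frac1{16}-\frac1{50}-2^{-d/4}>\frac18 .
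\]
Finally, average over the training randomness and fix a realization of the factors for which the error is at least $1/8$. This proves Theorem~\ref{thm:lower}.

\subsection{Analysis for continuous data (Corollary~\ref{cor:cont})}

Round each coordinate of $X_0$ to a grid of spacing $\delta\sqrt{\beta/d}$. The rounded point $\overline X_0$ is described by $D$ bits and satisfies $\|X_0-\overline X_0\|\le\delta\sqrt\beta/2$. Apply Theorem~\ref{thm:upper} to these bits, multiply the generated point by $\sqrt{1-\beta}$, and add $\sqrt\beta\,W$. Two Gaussians with covariance $\beta I_d$ whose means are at distance $\rho$ have total variation distance at most $\rho/(2\sqrt\beta)$. The rounding therefore adds at most $\delta/4$ to the error.

For the converse, take data on $\{0,1\}^d$. Dividing a draw from $q_1$ by $\sqrt{1-\beta}$ and rounding to $\{0,1\}^d$ recovers $X_0$, except with probability at most $d\,e^{-(1-\beta)/(8\beta)}\le1/100$. A procedure with error at most $1/10$ for $q_1$ would thus give one with error at most $0.11<1/8$ for $p$. This contradicts Theorem~\ref{thm:lower}.

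\section{Discussion}

We have determined, up to constants, how accurately a sequence of least-squares problems must be solved in order to sample an arbitrary distribution. The requirement of loss $1/d$ per coordinate holds for every single-stage objective. It weakens to $d^{-1/k}$ with $k$ stages and disappears after logarithmically many.

The main limitation is computational. As in the convergence theory of diffusion models, an estimate with small excess loss is taken as given, and equal losses on different tasks need not be equally easy to reach. Our regression functions involve problems of subset-sum type, and we do not expect them to have small circuits in general. Theorem~\ref{thm:lower} is unaffected by this, but Theorem~\ref{thm:upper} is not a practical recipe. It would be valuable to find structured data for which a similar gain is attained by tractable tasks. We also do not know whether any gain is possible when the corruption stays Gaussian and only the labels change between stages, as in \cite{LWCC23}. The optimal dependence on $\delta$ remains open as well.

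\appendix

\section{Proofs of the preliminary facts}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:hash}}

The value $h(x,j)$ is the inner product of $(a,c)$ with the vector $(x,e_j)\in\{0,1\}^{d+n}$. Three distinct vertices of a cube are never collinear. These vertices also lie in a hyperplane that misses the origin, so any three of them are linearly independent. The corresponding homomorphism $\TT^{d+n}\to\TT^3$ is therefore onto, and it maps the uniform law to the uniform law.

Given the other coordinates of $(a,c)$, the map $c_j\mapsto h(x,j)$ is a rotation of $\TT$. This gives the density formula. It also shows that the planted law given $\tau$ is the uniform law conditioned on $h(x,j)=\tau$. The last claim now follows from three-wise independence.

\subsection{Proof of Lemma~\ref{lem:code}}

We use the existence of efficiently decodable good codes \cite{Sp96}. There is a universal $c_1\in(0,1/3]$ such that, for each $d$, some encoder $\mathsf{Enc}:\{0,1\}^d\to\{\pm1\}^m$ with $m=O(d)$ can be decoded from any $c_1m$ errors. Encoding and decoding take polynomial time.

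Let $\psi(x)=(1,\dots,1,\mathsf{Enc}(x))/\sqrt{2m}\in\R^{2m}$, and choose $c_0\le1/10$ with $32c_0^2\le c_1$. Each coordinate in which $V$ does not have the sign of $s\psi(x)$ contributes at least $v^2/(2m)$ to $\|V-vs\psi(x)\|^2$. There are thus at most $32c_0^2m\le c_1m$ such coordinates. The majority of the first $m$ signs equals $s$. Multiplying the last $m$ signs by $s$ and decoding gives $x$.

\section{Proofs of auxiliary lemmas for the staged procedure}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:test}}

\paragraph{The total weight.} Fix $i$ and $x$, and omit them from the notation. If $\ell\le j<\ell'$, the bit $b(j)$ disagrees with exactly one of the hypotheses $\ell$ and $\ell'$. Hence $D(\ell)+D(\ell')\ge\sum_{\ell\le j<\ell'}\kappa(j)$. Apply this to the smallest and largest elements of $\{\ell:D(\ell)\le t\}$. Since $\kappa\le\eps^2$, this set has $\kappa$-mass at most $2t+\eps^2$. Consequently,
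\[
\sum_\ell\kappa(\ell)e^{-D(\ell)/\alpha}=\int_0^\infty e^{-t}\,\kappa\{\ell:D(\ell)\le\alpha t\}\,\mathrm dt\le2\alpha+\eps^2\le3\alpha ,
\]
which proves the first claim.

\paragraph{The regression function.} Condition on the history up to and including the delivery of $\gh_i$, and omit the index $i$. Put $v(x,j)=2^jp(x)$. By Lemma~\ref{lem:hash}, the input on the event $F=1$ has sub-probability density $S/2$ with respect to the uniform law, where
\[
S=\sum_{x,j}p(x)\kappa(j\mid x)\frac{\ind\{h(x,j)<t(x,j)\}}{t(x,j)}=\sum_{x,j}v(x,j)\,\ind\{h(x,j)<t(x,j)\}.
\]
On the event $F=0$ it has a constant density in $[1/2,1]$. Therefore
\begin{equation}\label{eq:nce}
\frac{S}{2+S}\le g^\star\le\frac{S}{1+S}.
\end{equation}

\paragraph{The other pairs.} Suppose that $(x,j)$ is planted, and let $S'$ be the sum of the remaining terms of $S$. Their hash values are uniform and pairwise independent. In the next display we use $tv=p\kappa$, the cap $\kappa\le\eps^2$, and the fact that $v(x',j')$ is geometric in $j'$:
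\[
\sum_{v>1}t=\sum_{v>1}\frac{p\kappa}{v}\le2\eps^2,\qquad
\sum_{v\le1}tv\le1,\qquad
\sum_{v\le1}tv^2=\sum_{v\le1}p\kappa v\le2\eps^2 .
\]
The first sum bounds the probability that some term of $S'$ with $v>1$ is present. The other two bound the mean and the variance of the rest of $S'$. By Chebyshev's inequality, $\Prob(S'>2)\le4\eps^2$.

\paragraph{The tests.} If $j\ge j^\star(x)+4$, then $S>16$, and \eqref{eq:nce} gives $g^\star>14/16$. If $j<j^\star(x)$ and $S'\le2$, then $S\le3$ and $g^\star\le12/16$. In either case, a wrong test forces $|\gh-g^\star|\ge1/16$.

The input $Y_i(x,j)$ is drawn after $\gh$ is fixed. It has the law of a training input in which $(x,j)$ is planted, and this planting has probability $p(x)\kappa(j\mid x)/2$ in the task. Assumption~\ref{as:loss} thus gives
\[
\sum_{x,j}p(x)\kappa(j\mid x)\,\Prob\big(|\gh-g^\star|(Y_i(x,j))\ge1/16\big)\le512\eps^2 .
\]
The events $S'>2$ add at most $4\eps^2$. The four levels $j^\star(x),\dots,j^\star(x)+3$ add at most $4\eps^2$ more. The total is $520\eps^2$.

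\subsection{Proof of Lemma~\ref{lem:list}}

If $j^\star(x)>n$, then $p(x)\le2^{-n}$. Such points have total mass at most $2^{d-n}\le\delta$. This settles the case $k=1$, so assume that $s=k-1\ge1$. By \eqref{eq:small} and the choice of $\alpha$, we have $6\le\gamma\le2\log(1/\eps)$.

\paragraph{The size of the list.} The weights sum to at most one. The number of levels satisfying \eqref{eq:L1} is therefore at most
\[
\max\{n,\eps^{-2}\}(3e^6\alpha)^s\le n(3e^6\alpha)^s+3e^6\alpha/\eps^2=n(3e^6\alpha)^s+O(1/\delta).
\]
For each $i$, at most $\eps^{-2}e^{-3\gamma/4}$ levels have weight at least $\eps^2e^{3\gamma/4}$. Counting pairs $(i,\ell)$ shows that the number of levels satisfying \eqref{eq:L2} is at most
\[
\gamma\,\eps^{-2}(3\alpha)^{3/4}\lesssim\delta^{-3/4}\eps^{-1/2}\log(1/\eps).
\]
Since $\eps^2\le\delta$, the right-hand side also absorbs the term $O(1/\delta)$.

\paragraph{The missed mass.} Put $u_i=D_i(j^\star(x)\mid x)/\alpha$. Draw $x\sim p$ independently of the training. By Lemma~\ref{lem:test} and Markov's inequality, the probability that $j^\star(x)\le n$ and $\sum_{i\le s}u_i>s$ is at most $\delta$. It therefore suffices to consider an $x$ with $j^\star(x)\le n$ and $\sum_iu_i\le s$ whose level fails \eqref{eq:L2}, and to show that its level satisfies \eqref{eq:L1}.

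Let $y_i=\log(w_i(j^\star(x)\mid x)/\eps^2)$. The update \eqref{eq:update} reads $y_{i+1}=\min\{y_i,0\}+\gamma-u_i$. Thus $y_i\le\gamma$ for $i\ge2$, and
\[
y_k=\min\{y_1,0\}+s\gamma-\sum_{i=1}^su_i-\sum_{i=2}^s\max\{y_i,0\}.
\]
Whenever $y_i>0$, we have $y_{i+1}=\gamma-u_i$, so either $u_i>\gamma/4$ or $y_{i+1}\ge3\gamma/4$. The first alternative occurs at most $4s/\gamma$ times. The second occurs at most $s/\gamma$ times, because \eqref{eq:L2} fails. The last sum is therefore at most $5s$. It follows that $y_k\ge\min\{y_1,0\}+(\gamma-6)s$, which is \eqref{eq:L1}.

\subsection{Proof of Lemma~\ref{lem:sample}}

Let $\nu$ be the law of an unplanted seed. Probabilities and expectations refer to $\nu$ unless stated otherwise. We will use the facts $T_0\le L$, $u\ge1$ and $\theta\ge K/(2\log K)\ge e$.

\paragraph{Step 1: computing the regression function.} Define
\[
v_{r,x}=\frac{p(x)}{h_r(x)}\,\ind\{h_r(x)\in\cW(x)\},\qquad G_r=\sum_xv_{r,x}\,s_r(x)\psi(x).
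\]
By Lemma~\ref{lem:hash}, on the event that $X_0=x$ is planted in block $r$, the training input has density $v_{r,x}/(2KL)$ with respect to $\nu$. The total density of the training input is therefore
\[
Z=Z_0+\frac1{2KL}\sum_{r,x}v_{r,x}
\]
for a constant $Z_0\ge1/2$. Bayes' rule and Assumption~\ref{as:loss} give
\begin{equation}\label{eq:gstar}
g^\star_0=\frac1{2Z},\qquad g^\star_r=\frac{G_r}{2KLZ},\qquad\E\big[Z\|\gh_k-g^\star\|^2\big]\le\eps^2 .
\end{equation}
The blocks are independent. Within a block, the variables $v_{r,x}$ are pairwise independent and satisfy
\begin{equation}\label{eq:vtail}
\Prob(v_{r,x}\ge t)\le p(x)/t\qquad(t>0).
\end{equation}
When discussing one block we omit $r$. We write $x^\circ$ for a maximizer of $v_x$, with ties broken in a fixed order, and $v^\circ=v_{x^\circ}$.

\paragraph{Step 2: analyzing an ideal sampler.} The ideal sampler accepts a block if $v^\circ\ge\Theta$, and returns $x^\circ$ from the first accepted block. Let $\lambda=\E[1/\Theta]=(\log2)/\theta$, and let $\pi(x)$ be the probability that a block is accepted with $x^\circ=x$. By \eqref{eq:vtail}, $\pi(x)\le\lambda p(x)$.

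If $j^\star(x)\in\cL(x)$, then $\cW(x)$ contains $[p(x)/(\theta K),\,p(x)/\theta]$. In that case $\Prob(v_x\ge\Theta)\ge p(x)(\lambda-1/(\theta K))$. Bonferroni's inequality and pairwise independence give
\[
|\pi|\ge(1-b)\Big(\lambda-\frac1{\theta K}\Big)-\frac1{2\theta^2},
\qquad\text{so that}\qquad
1-\frac{|\pi|}{\lambda}\le b+\frac2K+\frac1\theta .
\]
Given that some block is accepted, the output has law $\pi/|\pi|$. Both this law and $p$ dominate $\pi/\lambda$, so their total variation distance is at most $1-|\pi|/\lambda$. We may assume that $b+2/K+1/\theta\le1/4$, since the lemma is otherwise trivial. Then $|\pi|\ge1/(2\theta)$, and no block is accepted with probability at most $e^{-KT_0/(2\theta)}=1/K$. The ideal sampler thus has error $O(b+(\log K)/K)$.

\paragraph{Step 3: controlling the other points of a block.} Put
\[
\rho=\min\big\{1,\ \|G-v^\circ s(x^\circ)\psi(x^\circ)\|/\theta\big\}.
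\]
The signs are independent of the hash function, and $\E[s(x)s(x')]=0$ for $x\ne x'$. Averaging over the signs first gives $\E\rho^2\le\E\sum_{x\ne x^\circ}\min\{1,v_x^2/\theta^2\}$.

Let $N_t=\#\{x:v_x>t\}$. The number of $x\ne x^\circ$ with $v_x>t$ is at most $\min\{N_t,\binom{N_t}2\}$. By \eqref{eq:vtail} and pairwise independence, its mean is at most $\min\{t^{-1},t^{-2}\}$. Hence
\begin{equation}\label{eq:rho}
\E\rho^2\le\int_0^\theta\frac{2t}{\theta^2}\min\{t^{-1},t^{-2}\}\,\mathrm dt=\frac{2+2\log\theta}{\theta^2}.
\end{equation}

\paragraph{Step 4: coupling the two samplers.} Run both samplers with the same seeds and thresholds. For one seed, put
\[
\Delta=\frac{2uL}{T_0}\,Z\,\|\gh_k-g^\star\| .
\]
By \eqref{eq:gstar}, we can write $\gh_{k,0}=(1+\sigma)/(2Z)$ and $\gh_{k,r}=(G_r+e_r)/(2KLZ)$, where $|\sigma|\le\Delta$ and $\|e_r\|\le\theta\Delta$. Suppose that $\Delta\le c_0$ and $\rho_r\le c_0$. Then $\widehat G_r=(G_r+e_r)/(1+\sigma)$, and the numerator is within $(\Delta+\rho_r)\theta$ of $v^\circ s(x^\circ)\psi(x^\circ)$. Since $c_0\le1/10$, there are three cases.
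\begin{itemize}
\item If $v^\circ<\theta/2$, then $\|\widehat G_r\|<\theta$, and both samplers reject.
\item If $v^\circ>4\theta$, then $\|\widehat G_r\|>2\theta$, and both accept.
\item Otherwise $\big|\|\widehat G_r\|-v^\circ\big|\le6(\Delta+\rho_r)\theta$. Over the choice of $\Theta$, the decisions differ with probability at most $6(\Delta+\rho_r)$.
\end{itemize}
Whenever $v^\circ\ge\theta/2$, we have $(\Delta+\rho_r)\theta\le4c_0v^\circ$, so $\mathsf{Dec}(\widehat G_r)=x^\circ$ by Lemma~\ref{lem:code}.

Let $N$ be the number of blocks of the seed in which some $v_{r,x}$ lies in $[\theta/2,4\theta]$. By a union bound, the two outputs differ with probability at most
\begin{equation}\label{eq:differ}
T_0\Big(\Prob(\Delta>c_0)+6\,\E[N\Delta]\Big)+KT_0\Big(\Prob(\rho>c_0)+6\,\E\big[\rho\,\ind\{v^\circ\ge\theta/2\}\big]\Big).
\end{equation}
We have $KT_0=u\theta$ and $\Prob(v^\circ\ge\theta/2)\le2/\theta$. By \eqref{eq:rho} and the Cauchy--Schwarz inequality, the second part of \eqref{eq:differ} is $O(u\sqrt{\log\theta/\theta})=O(\log^2K/\sqrt K)$.

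\paragraph{Step 5: bounding the effect of the estimation error.} Put $\chi=u^2L\eps/\sqrt{T_0}$, which is of the order of the last term in the lemma. We may assume that $\chi\le1/2$. It remains to show that the first part of \eqref{eq:differ} is $O(\chi)$.

We start with $\E[N\Delta]$. The quantity $\E[ZN^2]$ is the second moment of $N$ under the training law. Under that law, the planted point has weight $p(X_0)/\tau$. This lies in $[\theta/2,4\theta]$ with probability at most $(\log8)/(2L)\le2/T_0$. Given the planting choices, the blocks are independent. Each contains another point in this range with probability at most $2/\theta$, by Lemma~\ref{lem:hash} and \eqref{eq:vtail}. The number of such blocks has mean at most $2u/T_0$ and second moment at most $6u^2/T_0$. Thus $\E[ZN^2]\le16u^2/T_0$, and \eqref{eq:gstar} gives
\[
\E[N\Delta]\le\frac{2uL}{T_0}\sqrt{\E[ZN^2]}\;\eps\le\frac{8\chi}{T_0}.
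\]

Next we bound the tail of $Z$. Let $H=1/\chi\ge2$. By \eqref{eq:vtail}, some $v_{r,x}$ exceeds $KLH$ with probability at most $1/(LH)$. Also $\E[v_{r,x}^2\ind\{v_{r,x}\le KLH\}]\le2KLH\,p(x)$. If the terms above $KLH$ are deleted from $Z$, the result therefore has mean at most $1$ and variance at most $H/(2L)$. Chebyshev's inequality gives $\Prob(Z>H)\le3/(LH)\le3\chi/T_0$. Finally, by \eqref{eq:gstar},
\[
\Prob(\Delta>c_0,\ Z\le H)\le\frac{4u^2L^2H\eps^2}{c_0^2T_0^2}\lesssim\frac{\chi}{T_0}.
\]
The first part of \eqref{eq:differ} is therefore $O(\chi)$. Adding the error of the ideal sampler completes the proof.

\section{Proofs of auxiliary lemmas for the lower bound}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:early}}

Condition on $\xi_1,\dots,\xi_{i-1}$, which fixes the task. Write $\mu=m_{i-1}$ and $R=R_i\ge q$.

\paragraph{The mean.} Given $\xi_i$ as well, the mean of $m_k$ is $m_i$. The loss $\sum_xm(x)\ell_x(g)$ is linear in $m$. It follows that $g_{m_i}$ minimizes $\E\,\Ex(m_k,g)$ among all functions $g$ determined by $\xi_i$. By \eqref{eq:local}, it is enough to find one such $g$ with $\E\,\cE(W;g(y))\le24/q$ for every $y$. Here
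\[
W_x=W'_x\,\xi_{i+1,x}\cdots\xi_{k,x},\qquad W'_x=\mu_y(x)\,\xi_{i,x},
\]
and both families of weights have expected sum one. Call $x$ \emph{heavy} if $W'_x>R$, \emph{light} if $W'_x\le R^{-3}$, and \emph{intermediate} otherwise.

If a heavy point exists, choose one, $x^\circ$, and set $g(y)=f_{x^\circ}$. By \eqref{eq:contam},
\[
\cE(W;g(y))\le4\sum_xW_x\,\ind\{\text{some }x'\ne x\text{ is heavy}\}.
\]
A heavy point exists with probability at most $1/R$, and distinct points are independent. This case therefore contributes at most $4/R$ to the mean.

If there is no heavy point, let $g(y)$ be the average of $f_x$ over the light points with weights $W'_x$, or zero if these weights vanish. Put $V=\sum_{x\text{ light}}W_x(f_x-g(y))$. Since $\|V\|\le2\sum_{x\text{ light}}W_x$, relations \eqref{eq:local} and \eqref{eq:contam} give
\[
\cE(W;g(y))\le2\|V\|+4\sum_{x\text{ intermediate}}W_x .
\]
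At most four of the $q$ values of $\xi_{i,x}$ make $x$ intermediate, and each carries a fraction $1/q$ of the mean. The second term thus has mean at most $16/q$.

Given $\xi_i$, the vector $V$ has mean zero and is a sum of independent vectors. By \eqref{eq:tail}, the product $\xi_{i+1,x}\cdots\xi_{k,x}$ has second moment at most $R$. Hence
\[
\E\big[\|V\|^2\mid\xi_i\big]\le4R\sum_{x\text{ light}}(W'_x)^2\le4R^{-2}\sum_xW'_x ,
\]
and the term $2\|V\|$ contributes at most $4/R$. The total is $16/q+8/R\le24/q$.

\paragraph{The fluctuations.} Decompose
\[
\Ex(m_k,g_{m_i})=\sum_x\big(m_k(x)-m_i(x)\big)\,\ell_x(g_{m_i})+B(m_i)-B(m_k).
\]
Given $\xi_i$, the first term is a sum of independent centered variables. By \eqref{eq:atoms}, its variance is at most $2^d(4\cdot2^{-3d/4})^2=16\cdot2^{-d/2}$.

For the other two terms we use the Efron--Stein inequality \cite{BLM13}. It implies that a function of independent variables has variance at most $\sum_xc_x^2$ if changing the $x$-th variable changes the function by at most $c_x$. Since $B$ is $4$-Lipschitz, this applies to $B(m_i)$ and to $B(m_k)$ with $c_x=4\cdot2^{-3d/4}$. Each of the three terms therefore has standard deviation at most $4\cdot2^{-d/4}$.

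\subsection{Proof of Lemma~\ref{lem:final}}

Condition on $\xi_1,\dots,\xi_{k-1}$, which fixes the last task and all earlier answers. Write $\mu=m_{k-1}$ and
\[
\vartheta=\min\{1,\ 16T/M\}.
\]
The choice of $M$ gives $\vartheta/M\le\eps^2/A$ when $A\ge16$. At an input $y$, the weights in \eqref{eq:local} are
\[
W_x=\tfrac12\mu_y(x)+W'_x\omega_x,\qquad W'_x=\tfrac12\mu_y(x)\eta_x .
\]
Call $y$ \emph{exposed} if $W'_x>\vartheta$ for some $x$. The variable $W'_x$ equals $2^j\mu_y(x)/(2M)$ with probability $2^{-j}$, for $j\in[M]$. Summing geometric series gives, for every fixed $y$,
\begin{equation}\label{eq:exposed}
\Prob(y\text{ is exposed})\le\frac1{M\vartheta},\qquad
\sum_x\E\big[(W'_x)^2\,\ind\{W'_x\le\vartheta\}\big]\le\frac\vartheta M .
\end{equation}

\paragraph{Inputs that are not exposed.} Put $\widetilde W_x=W'_x\omega_x\ind\{W'_x\le\vartheta\}$. Let $\overline g(y)$ be the average of $f_x$ with the weights $\mu_y(x)/2+\E\widetilde W_x$. The function $\overline g$ depends on neither $\eta$ nor $\omega$. We set $\gh_k(y)=\overline g(y)$ when $y$ is not exposed. Since $\sum_xW_x\ge1/2$, at such an input
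\[
\cE(W;\overline g(y))\le2\,\Big\|\sum_x\big(\widetilde W_x-\E\widetilde W_x\big)\big(f_x-\overline g(y)\big)\Big\|^2 .
\]
By independence, \eqref{eq:exposed} and $\E\omega_x^2=2$, the right-hand side has mean at most $16\vartheta/M$.

\paragraph{Exposed inputs when $\vartheta<1$.} Here we answer exactly, with $\gh_k(y)=g_{m_k}(y)$, which adds no loss. Let $\ph_0$ be the output law of the sampler when it is run with $\overline g$. For fixed sampling randomness, the at most $T$ inputs queried in that run do not depend on $\eta$ or $\omega$. The run with $\gh_k$ is identical unless one of these inputs is exposed. By \eqref{eq:exposed},
\[
\E\,\TV(\ph,\ph_0)\le\frac T{M\vartheta}=\frac1{16}.
\]

\paragraph{Exposed inputs when $\vartheta=1$.} Here we answer $\gh_k(y)=f_{x^\circ}$, where $x^\circ$ maximizes $W'_x$. By \eqref{eq:contam}, the contribution of this case to $\cE(W;\gh_k(y))$ is at most
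\[
2\cdot\ind\{y\text{ is exposed}\}+4\sum_xW'_x\omega_x\,\ind\{W'_{x'}>1\text{ for some }x'\ne x\}.
\]
By independence and \eqref{eq:exposed}, its mean is at most $4/M$. The whole function $\gh_k$ is now determined without $\omega$. We may therefore take $\ph_0=\ph$, however many evaluations are made.

In both cases $\E\,\cE(W;\gh_k(y))\le20\vartheta/M$ for every $y$. Integrating as in \eqref{eq:local} and using $\E|\mu|=1$, we obtain $\E\,\Ex(m_k,\gh_k)\le20\vartheta/M\le20\eps^2/A$.

\end{document}
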